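# Optimal Output Regulation for Stabilizable Linear Systems with Unbounded or Resonant Exogenous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which control tracks a reference with the least input, and which has the least error if tracking is impossible? Bernhard and Adamy answered both questions by regulator equations for bounded exogenous signals. We treat every stabilizable linear plant and every linear exosystem with spectrum in the closed right half-plane, and we admit all locally square-integrable inputs as competitors. Signals are ranked by their growth rate and then by their power relative to that rate. We prove, without rank conditions, that each problem is solved by one full-information control law whose feedforward gains are polynomials in time. This law is optimal for all initial states for which the problem is feasible. We also give a set of regulator equations that is always solvable. Its constant gains minimize the error if no exosystem eigenvalue is an invariant zero, and they minimize the input producing their error if no such eigenvalue is unobservable. Finally, for problems without constraints, we bound the gap to the finite-horizon optimum and determine exactly when a control with finite regret exists.

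## I. Introduction

Output regulation theory tells us when a linear system can follow a reference asymptotically, and it supplies a control that does so [6], [14]. It covers ramps and growing oscillations as readily as constants and sinusoids.

Two situations call for optimization in addition. An over-actuated system can track in many ways, and one wants the cheapest. An under-actuated system usually cannot track at all, and one wants the smallest error. Bernhard and Adamy [3] solved both problems for bounded exogenous signals. They also gave a polynomial reference that has no overtaking optimal stationary solution, and took this as a reason to exclude unbounded signals.

In this paper, we show that the exclusion is unnecessary once power is measured relative to growth. The optimal control keeps its familiar structure, and no nonlinear or nonstationary control improves on it.

### A. Problem Formulation and Main Contribution

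Consider the real system and exosystem

$$\dot x=Ax+Bu+Ew,\qquad y=Cx+Du+Fw, \tag{1}$$

$$\dot w=Sw,\qquad w(0)=w_0, \tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb R^q$, and $y\in\mathbb R^p$ is the tracking error. We write $\xi=(x,u)$ and design controls

$$u=-K(x-\Pi w)+\Gamma w \tag{3}$$

with $A-BK$ Hurwitz. Asymptotic tracking results if the gains solve the classical regulator equations

$$(\mathcal{RE})\qquad \Pi S=A\Pi+B\Gamma+E,\qquad 0=C\Pi+D\Gamma+F. \tag{4}$$

The ordinary power of a growing signal is infinite. We therefore introduce *scales* $\sigma=(\alpha,k)\in[0,\infty)\times\mathbb N_0$, ordered lexicographically, and set

$$P_{\sigma,T}(z)=\frac{2k+1}{T^{2k+1}}\int_0^T e^{-2\alpha t}|z(t)|^2\,dt. \tag{5}$$

Let $\underline P_\sigma$ and $\overline P_\sigma$ be the lower and upper limits as $T\to\infty$, written $P_\sigma$ when they agree. This is the power relative to the envelope $t^ke^{\alpha t}$. Up to a factor $1/2$, the criterion of [3] is $P_{(0,0)}$.

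Fix weights $Q\succ0$ and $R\succ0$.

**Optimal Output Regulation Problem 1 (OORP 1).** Minimize the power of $R^{1/2}u$ at every scale, subject to $P_{(0,0)}(y)=0$.

**Optimal Output Regulation Problem 2 (OORP 2).** Minimize the power of $Q^{1/2}y$ at every scale.

Every control with $y(t)\to0$ competes in OORP 1. Both problems are instances of the following one.

**General OORP.** Let real matrices define the signals

$$z=G\xi+Hw,\qquad v_i=G_i\xi+H_iw,\quad i=1,\dots,r, \tag{6}$$

where $r=0$ is allowed, and let $\sigma_i=(\beta_i,\ell_i)$ be scales. Minimize the power of the *cost signal* $z$ at every scale, subject to

$$P_{\sigma_i}(v_i)=0,\quad i=1,\dots,r. \tag{7}$$

This also covers linear quadratic tracking and growth limits on states or inputs.

Our **main contributions** assume that $(A,B)$ is stabilizable and that $S$ has no eigenvalue with negative real part.

1. The General OORP is solved by (3) with polynomial gains $\Pi(t),\Gamma(t)$. The same gains serve every $x(0)$, every scale, and every $w_0$ for which (7) can be met (Theorem 1).
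2. One set of linear equations $(\mathcal{RE}^\sharp)$ is always solvable. Its constant gains solve OORP 2 if no eigenvalue of $S$ is an invariant zero, and this condition is necessary for constant gains to work for all $E,F$. If, in addition, no eigenvalue of $S$ is unobservable, they solve OORP 1 whenever it is feasible for all $w_0$ (Theorem 2).
3. Without constraints, a competitor that knows the horizon $T$ can lower the weighted cost (5), taken at the scale of the optimal solution, only by a fraction $O(1/T)$ (Theorem 3). Finite regret is possible exactly when the part of $z$ that the input can influence can be kept bounded (Theorem 4).

### B. State of the Art

The closest work is [3], where $S$ is semisimple with imaginary spectrum. Its Theorems 1 and 2 establish optimality among stationary solutions $(\Pi w,\Gamma w)$. The equations for the error problem are shown to be solvable under a full column rank condition. Overtaking properties against further competitors, which must be bounded in the error problem, are outlined in [3, Sec. IV-C]. Theorem 2c) below recovers the optimality statements of both theorems for all competitors with energy $o(T^3)$, and this threshold is sharp.

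The minimal error power for bounded signals was studied earlier in [14, Ch. 17]. Optimal tracking of harmonic signals is treated in [4], [12], and optimizing one frequency at a time is a classical idea. Krener [11] selects a solution of $(\mathcal{RE})$ by a parametric optimization, and [8] optimizes over such solutions by input allocation. Recently, Jang and Lee [10, Rem. 2] suggested minimizing a matrix norm of the steady-state mismatch. These selections compare steady states with one another. The recent data-driven result [5] optimizes the transient of square, nonresonant plants with bounded exosystems.

Overtaking optimal tracking is developed in [1], [15]. Bernhard [2] approaches unbounded references with a positive input weight through agreeable plans. Huang, Yong and Zhou [9] give separate conditions for existence and for nonexistence of overtaking optimal controls under general forcing terms.

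We know of no earlier result that gives the least attainable growth rate and its coefficient, among all controls, for exosystems with Jordan blocks, unstable modes or resonances.

### C. Outline

Section II states an optimality criterion, from which Section III derives the main results. Section IV discusses sharpness and the relation to the equations of [3]. The appendices prove the lemmas.

## II. Preliminaries

### A. Mathematical Notations

Orthogonality refers to the Hermitian product $a^{\mathsf H}b$. We write $\partial=d/dt$, and $[t^k]f$ is the coefficient of $t^k$ in a polynomial $f$. The zero polynomial has degree $-\infty$. Constants $c$ do not depend on $T$. Put

$$M(s)=\begin{bmatrix}sI-A&-B\end{bmatrix},\qquad 
\mathcal R(s)=\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix}.$$

For $\lambda\in\operatorname{spec}S$, let $W_\lambda\subset\mathbb C^q$ be the generalized eigenspace and $\Theta_\lambda$ the spectral projector. The matrix

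$$S^\sharp=\sum_{\lambda}\bar\lambda\,\Theta_\lambda$$

is real. It equals $-S$ if $S$ is semisimple with imaginary spectrum.

### B. Definitions and Basic Assumptions

**Definition 1 (Admissible solutions).** A solution $\xi$ of (1) on $[0,\infty)$ is *admissible* if $u\in L^2_{\rm loc}$. The value $x(0)$ is arbitrary. The solution is *feasible* if it also satisfies (7).

**Definition 2 (Optimality).** For given $w_0$, a feasible solution $\xi^*$ with cost signal $z^*$ is *optimal* if $\overline P_\sigma(z^*)\le\underline P_\sigma(z)$ in $[0,\infty]$ for every feasible solution and every scale $\sigma$.

Two assumptions hold throughout.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** $\operatorname{Re}\lambda\ge0$ for all $\lambda\in\operatorname{spec}S$.

They imply that $M(\lambda)$ is onto for $\lambda\in\operatorname{spec}S$. Solving for the coefficients from the highest degree downwards gives the following fact.

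**(F)** For every $f\in\mathbb C[t]^n$, the equation $M(\lambda+\partial)\eta=f$ has a polynomial solution with $\deg\eta\le\deg f$.

By a *quasi-polynomial* we mean a function $f=\sum_{\lambda\in\operatorname{spec}S}e^{\lambda t}f_\lambda(t)$ with vector polynomials $f_\lambda$. If $f\ne0$, let $\alpha$ be the largest real part that occurs, and let $k$ be the largest degree among the $f_\lambda$ with $\operatorname{Re}\lambda=\alpha$. We call $(\alpha,k)$ the *scale of $f$*. Its *dominant coefficients* are $a_\lambda=[t^k]f_\lambda$ for $\operatorname{Re}\lambda=\alpha$. Products of terms with different frequencies average out, so

$$P_\sigma(f)=\begin{cases}\infty,&\sigma<(\alpha,k),\\ \sum_\lambda|a_\lambda|^2,&\sigma=(\alpha,k),\\ 0,&\sigma>(\alpha,k).\end{cases} \tag{8}$$

Since $P_{\sigma,T}^{1/2}$ is a seminorm, adding an exponentially decaying signal changes neither $\underline P_\sigma$ nor $\overline P_\sigma$. If $(\Pi w,\Gamma w)$ solves (1), then $x-\Pi w$ decays exponentially under (3). Hence optimality of $(\Pi w,\Gamma w)$ implies optimality of (3) for every $x(0)$ and every stabilizing $K$.

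### C. A Unifying Optimality Criterion

For $\lambda\in\operatorname{spec}S$, let $I(\lambda)=\{i:\beta_i\le\operatorname{Re}\lambda\}$. Put $\ell_i(\lambda)=\ell_i$ if $\beta_i=\operatorname{Re}\lambda$, and $\ell_i(\lambda)=0$ if $\beta_i<\operatorname{Re}\lambda$. By (8), a quasi-polynomial satisfies $P_{\sigma_i}(f)=0$ exactly when $\partial^{\ell_i(\lambda)}f_\lambda=0$ for all $\lambda$ with $i\in I(\lambda)$. Define

$$\begin{aligned}
\mathcal V_\lambda&=\{\eta\in\mathbb C[t]^{n+m}: M(\lambda+\partial)\eta=0,\ \partial^{\ell_i(\lambda)}G_i\eta=0\text{ for }i\in I(\lambda)\},\\
L_k(\lambda)&=\{[t^k]G\eta:\eta\in\mathcal V_\lambda,\ \deg G\eta\le k\}.
\end{aligned} \tag{9}$$

The subspace $L_k(\lambda)$ contains the changes of a dominant coefficient that variations $e^{\lambda t}\eta$ can produce. The degree of $\eta$ may exceed $k$, which accounts for resonance. The next lemma shows that these variations decide optimality among all feasible solutions.

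**Lemma 1.** *Let $\xi^*$ be a feasible quasi-polynomial solution. Suppose $z^*\neq0$ has scale $\sigma^*=(\alpha,k)$ and dominant coefficients $a_\lambda$. Then $\xi^*$ is optimal if and only if*

$$a_\lambda\perp L_k(\lambda)\quad\text{whenever }\operatorname{Re}\lambda=\alpha. \tag{10}$$

*In that case, every feasible solution satisfies*

$$\underline P_{\sigma^*}(z)=P_{\sigma^*}(z^*)+\underline P_{\sigma^*}(z-z^*), \tag{11}$$

*and the same identity holds for the upper limits.*

The proof is in Appendix B. By (11), the optimal cost signal is unique up to signals of zero power at its scale. A feasible solution with $z^*=0$ is trivially optimal.

## III. Optimal Output Regulation for General Exosystems

### A. If the Gains May Depend on Time

… then no further assumption is needed. This is our **first main result**.

**Theorem 1.** *For every General OORP, there are real matrix polynomials $\Pi(t)$ and $\Gamma(t)$ such that (3) is optimal for every $x(0)$ and every $w_0$ that admits a feasible solution. Their degrees can be taken less than $2(n+d)$, where $d=\max\{q,\ell_1,\dots,\ell_r\}$.*

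*Proof.* We use induction on $r$. For $\hat w\in W_\lambda$, the function $\omega(t)=e^{(S-\lambda I)t}\hat w$ is a polynomial of degree less than $q$. Call a polynomial $\eta$ a *mode for $\hat w$* if

$$M(\lambda+\partial)\eta=E\omega,\qquad \partial^{\ell_i(\lambda)}(G_i\eta+H_i\omega)=0\quad(i\in I(\lambda)). \tag{12}$$

The vectors that have a mode form a subspace $W_\lambda^0\subset W_\lambda$. A real quasi-polynomial $\sum e^{\lambda t}\eta_\lambda$ is a feasible solution for $w_0$ exactly when each $\eta_\lambda$ is a mode for $\Theta_\lambda w_0$.

*Step 1: If $w_0$ admits a feasible solution, then $\Theta_\lambda w_0\in W_\lambda^0$ for all $\lambda$.* For $r=0$ this follows from (F). For $r\ge1$, apply the induction hypothesis to the cost signal $v_r$ and the first $r-1$ constraints. We obtain an optimal quasi-polynomial solution of that problem. Some competitor has $P_{\sigma_r}(v_r)=0$, so this solution has $P_{\sigma_r}(v_r)=0$ too. It therefore meets all $r$ constraints.

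*Step 2: Every $\hat w\in W_\lambda^0$ has a mode with*

$$[t^k](G\eta+H\omega)\perp L_k(\lambda)\quad\text{for all }k\ge0. \tag{13}$$

Start with any mode, and let $k$ run from $\deg(G\eta+H\omega)$ down to zero. At stage $k$, let $b$ be the orthogonal projection of $[t^k](G\eta+H\omega)$ onto $L_k(\lambda)$. Choose $\eta'\in\mathcal V_\lambda$ with $\deg G\eta'\le k$ and $[t^k]G\eta'=b$, and replace $\eta$ by $\eta-\eta'$. This preserves (12) and the higher coefficients of $G\eta+H\omega$, and it establishes (13) at degree $k$.

We can bound the degrees in this construction. The polynomials $E\omega$ and $G_i\eta$, $i\in I(\lambda)$, have degree less than $d$. By Lemma A.3, the initial mode can thus be chosen of degree less than $d+n$. Then only $k<d+n$ occurs. Applying Lemma A.3 with the additional block row $G$, we can choose every $\eta'$ of degree less than $d+2n$.

*Step 3: The gains.* Choose such modes for a basis of $W_\lambda^0$. Complete it to a basis of $W_\lambda$. For the added vectors, solve only the first equation of (12), using (F). Linear extension gives a map $\hat w\mapsto\Xi_\lambda(t)\hat w$. Set

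$$\begin{bmatrix}\Pi(t)\\ \Gamma(t)\end{bmatrix}
=\operatorname{Re}\sum_\lambda\Xi_\lambda(t)\,e^{-(S-\lambda I)t}\Theta_\lambda .$$

This is a polynomial of degree less than $d+2n+q\le2(n+d)$. Moreover,

$$\xi^*=(\Pi w,\Gamma w)=\operatorname{Re}\sum_\lambda e^{\lambda t}\Xi_\lambda(t)\Theta_\lambda w_0 .$$

Complex conjugation turns (12) and (13) at $\bar\lambda$ into the same conditions at $\lambda$, so taking the real part preserves them. By Step 1, $\xi^*$ is feasible whenever a feasible solution exists. By (13) and Lemma 1, it is optimal. ∎

**Remark 1.** Steps 2 and 3 involve only polynomials of degree less than $d+2n$. Given the spectral projectors, the gains are thus obtained by finitely many linear solves and orthogonal projections. In OORP 1, (8) gives $y^*=0$, so the closed-loop error decays exponentially.

### B. If the Gains Have to Be Constant

… then we use the regulator equations $(\mathcal{RE}^\sharp)$:

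$$\begin{aligned}
\Pi S&=A\Pi+B\Gamma+E, &&&&\text{(14a)}\\
\Sigma&=C\Pi+D\Gamma+F, &&&&\text{(14b)}\\
\Lambda S^\sharp&=A^{\mathsf T}\Lambda+C^{\mathsf T}Q\Sigma, & 0&=B^{\mathsf T}\Lambda+D^{\mathsf T}Q\Sigma, &&\text{(14c)}\\
\Phi S^\sharp&=A^{\mathsf T}\Phi-C^{\mathsf T}\Psi, & R\Gamma&=-B^{\mathsf T}\Phi+D^{\mathsf T}\Psi. &&\text{(14d)}
\end{aligned}$$

The unknowns are the real matrices $\Pi,\Gamma,\Sigma,\Lambda,\Phi,\Psi$. With $-S$ in place of $S^\sharp$, equations (14a–c) are the set $(\mathcal{RE}^y)$ of [3], and (14a), (14b), (14d) with $\Sigma=0$ are the set $(\mathcal{RE}^u)$.

We consider two conditions, each for all $\lambda\in\operatorname{spec}S$:

- **(N)** $\operatorname{rank}\mathcal R(\lambda)=\max_s\operatorname{rank}\mathcal R(s)$, that is, $\lambda$ is not an invariant zero.
- **(O)** $Ax=\lambda x$ and $Cx=0$ imply $x=0$.

Each of the two full rank assumptions in [3] implies (N), but (N) needs neither left nor right invertibility. Define

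$$Y_\lambda=\begin{bmatrix}C&D\end{bmatrix}\ker M(\lambda),\qquad U_\lambda=\begin{bmatrix}0&I\end{bmatrix}\ker\mathcal R(\lambda).$$

**Lemma 2.** *A solution of (14a), (14b) can be completed to one of (14c), respectively (14d), if and only if*

$$Q\Sigma W_\lambda\perp Y_\lambda,\qquad\text{respectively}\qquad R\Gamma W_\lambda\perp U_\lambda, \tag{15}$$

*for all $\lambda\in\operatorname{spec}S$. The equations $(\mathcal{RE}^\sharp)$ are solvable for all $E,F$. The triple $(\Pi,\Gamma,\Sigma)$ is unique if and only if* (O) *holds.*

The proof is in Appendix B. We can now state our **second main result**.

**Theorem 2.** *Take any solution of $(\mathcal{RE}^\sharp)$ and put $\xi^*=(\Pi w,\Gamma w)$.*

*a) Under* (N), *$\xi^*$ solves OORP 2 for every $w_0$. If* (N) *fails, there are $E$, $F$ and $w_0$ for which no constant pair satisfying (14a) solves OORP 2.*

*b) Under* (O), *$\xi^*$ is optimal for the cost signal $R^{1/2}u$ subject to $P_{(0,0)}(y-\Sigma w)=0$, for every $w_0$. If* (N) *holds too and OORP 1 is feasible for every $w_0$, then $\Sigma=0$ and $\xi^*$ solves OORP 1.*

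*c) Let $S$ be semisimple with imaginary spectrum, and assume neither* (N) *nor* (O). *For every $w_0$, $\xi^*$ is optimal for the cost signal $Q^{1/2}y$ among all admissible solutions with $\int_0^T|\xi|^2dt=o(T^3)$. Among those with the same error power $P_{(0,0)}(Q^{1/2}y)$, it is optimal for $R^{1/2}u$. Moreover, $\Sigma=0$ if and only if $(\mathcal{RE})$ is solvable.*

*Proof.* After rescaling the output, we may assume $Q=I$. Every coefficient of $w$ at the exponent $\lambda$ lies in $W_\lambda$. Hence (15) applies to all coefficients of $y^*$ and $u^*$.

a) Here $r=0$ and $G=[C\ \ D]$. By Lemma 1, it suffices to show

$$L_k(\lambda)\subset Y_\lambda\quad\text{for all }k. \tag{16}$$

Let $a\perp Y_\lambda$. Then $a^{\mathsf H}G$ vanishes on $\ker M(\lambda)$, so $[b^{\mathsf H}\ \ a^{\mathsf H}]\mathcal R(\lambda)=0$ for some $b$.

Take a Smith form $V_1(s)\mathcal R(\lambda+s)V_2(s)$ with unimodular $V_1,V_2$. The rows of $V_1$ that correspond to its zero rows annihilate $\mathcal R(\lambda+s)$. By (N), their values at $s=0$ span the left null space of $\mathcal R(\lambda)$. Hence there are polynomial rows with $[\tilde b(s)\ \ \tilde a(s)]\mathcal R(\lambda+s)=0$ and $\tilde a(0)=a^{\mathsf H}$.

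For $\eta\in\mathcal V_\lambda$ this gives $\tilde a(\partial)G\eta=0$. If $\deg G\eta\le k$, the coefficient of $t^k$ yields $a^{\mathsf H}[t^k]G\eta=0$. This proves (16).

For the converse, note that always $Y_\lambda\subset L_0(\lambda)$. Suppose the two are equal. Apply Lemma A.1 with $k=0$ to a basis of $Y_\lambda^\perp$. We obtain $p-\dim Y_\lambda$ polynomial rows that annihilate $\mathcal R(\lambda+s)$ and are independent at $s=0$. Therefore

$$\max_s\operatorname{rank}\mathcal R(s)\le n+\dim Y_\lambda=\operatorname{rank}\mathcal R(\lambda).$$

So if (N) fails at $\lambda$, there is $\eta\in\mathcal V_\lambda$ with $G\eta\equiv a\notin Y_\lambda$. Let $\hat w$ be an eigenvector of $S$ for $\lambda$. If $\lambda$ is real, choose $\eta$, $a$ and $\hat w$ real. Otherwise $\operatorname{Re}\hat w$ and $\operatorname{Im}\hat w$ are independent. In both cases some real $F$ has $F\hat w=a$.

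Set $E=0$ and $w_0=\operatorname{Re}\hat w$. The solution $-\operatorname{Re}(e^{\lambda t}\eta)$ has $y=0$. A constant pair satisfying (14a) has $y=\operatorname{Re}(e^{\lambda t}\Sigma\hat w)$ with $\Sigma\hat w\in a+Y_\lambda$. This error is nonzero, so the pair is not optimal by (8).

b) Now $G=[0\ \ R^{1/2}]$, and $\mathcal V_\lambda$ consists of the polynomial solutions of $\mathcal R(\lambda+\partial)\eta=0$. Let $\eta=(\eta_x,\eta_u)\in\mathcal V_\lambda$ with $\deg\eta_u\le k$. If $\deg\eta_x>k$, the leading coefficient of $\eta_x$ violates (O). Hence $\deg\eta\le k$ and $[t^k]\eta\in\ker\mathcal R(\lambda)$. Thus

$$L_k(\lambda)\subset R^{1/2}U_\lambda\quad\text{for all }k, \tag{17}$$

and Lemma 1 applies. If (N) holds and OORP 1 is always feasible, part a) gives $P_{(0,0)}(\Sigma w)=0$ for every $w_0$. By (8), $\Sigma=0$.

c) The energy bound is the constraint $P_{(0,1)}(\xi)=0$. Under it, $\mathcal V_\lambda$ consists of the constants in $\ker M(\lambda)$, so $L_0(\lambda)=Y_\lambda$. Lemma 1 gives the first claim.

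By (11), a competitor has the same error power as $\xi^*$ exactly when $P_{(0,0)}(y-\Sigma w)=0$. This equivalence is trivial if $\Sigma w=0$. Add this constraint and take the cost signal $R^{1/2}u$. Then $\mathcal V_\lambda=\ker\mathcal R(\lambda)$ and $L_0(\lambda)=R^{1/2}U_\lambda$, so Lemma 1 gives the second claim.

Finally, a solution of $(\mathcal{RE})$ provides a bounded competitor with $y=0$ for every $w_0$, which forces $\Sigma=0$. Conversely, if $\Sigma=0$, then (14a) and (14b) are $(\mathcal{RE})$. ∎

The statements on the error use only (14a–c).

### C. Relation to Finite Horizons and Overtaking Optimality

In Definition 2, the competitor is fixed while $T$ grows. Our **third main result** allows it to depend on $T$.

**Theorem 3.** *Let $r=0$, and let $\xi^*$ be an optimal quasi-polynomial solution whose cost signal $z^*\ne0$ has scale $(\alpha,k)$. Write $\|f\|_T^2=\int_0^Te^{-2\alpha t}|f|^2dt$. There is $c$ such that, for all $T\ge3$ and all admissible solutions for the same $w_0$,*

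$$\|z\|_T^2\ \ge\ \|z^*\|_T^2+\tfrac12\|z-z^*\|_T^2-cT^{2k}. \tag{18}$$

*Under* (O), *the same holds for the solution in Theorem 2b) and all competitors with $y=\Sigma w$.*

Since $\|z^*\|_T^2$ is of order $T^{2k+1}$, its relative gap to the finite-horizon infimum is $O(1/T)$. At scale $(0,0)$, every such competitor with $z-z^*\notin L^2$ is overtaken by an infinite margin, whether or not it is bounded.

*Proof.* We first show that $a_\lambda\perp L_0(\lambda)$. In the setting of Theorem 2b), this follows from (15) and (17).

For $r=0$, let $\eta\in\mathcal V_\lambda$ with $G\eta\equiv b$. Let $\eta'$ be $k!$ times the $k$-fold integral of $\eta$ from zero. Then $G\eta'=bt^k$, and $M(\lambda+\partial)\eta'$ has degree less than $k$. By (F), a correction of degree less than $k$ moves $\eta'$ into $\mathcal V_\lambda$. Hence $L_0(\lambda)\subset L_k(\lambda)$, and (10) gives the claim.

Put $\delta z=z-z^*$. In both settings the constraint signals of the two solutions coincide. Lemma A.1 with $k=0$ therefore yields polynomial rows $g_\lambda$, independent of the competitor, such that

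$$\big(a_\lambda^{\mathsf H}+\partial g_\lambda(\partial)\big)\big(e^{-\lambda t}\delta z\big)=0$$

as distributions on $(0,\infty)$.

Choose $\theta_T\in C_c^\infty(0,T)$ equal to one on $[1,T-1]$, such that it and each of its derivatives are bounded uniformly in $T$. Put $\psi=t^k\theta_T$. Every derivative of $\psi$ of positive order has $L^2$ norm $O(T^k)$. Testing the last identity with $\psi$ gives

$$\Big|\int_0^T\psi\,e^{-\lambda t}a_\lambda^{\mathsf H}\delta z\,dt\Big|\le cT^k\|\delta z\|_T .$$

The remainder $e^{-\alpha t}z^*-\psi\sum_\lambda a_\lambda e^{(\lambda-\alpha)t}$ also has norm $O(T^k)$ in $L^2(0,T)$. Consequently,

$$\Big|\int_0^Te^{-2\alpha t}z^{*\mathsf T}\delta z\,dt\Big|\le c_1T^k\|\delta z\|_T .$$

Expanding $\|z^*+\delta z\|_T^2$ and using Young's inequality gives (18) with $c=2c_1^2$. ∎

We next determine when the loss can be kept bounded. Put $J_T(z)=\int_0^T|z|^2dt$. A solution $\xi^\circ$ has *finite regret* if

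$$\inf_{T\ge0}\,[J_T(z)-J_T(z^\circ)]>-\infty$$

for each admissible solution with the same $x(0)$ and $w_0$. This is a version of Gale's notion of a good program [7]. Overtaking optimality requires a nonnegative lower limit of this difference, so it implies finite regret.

Let $\mathcal X_c$ be the controllable subspace of $(A,B)$, and let $\Omega$ be the orthogonal projector onto $\mathcal Z=G(\mathcal X_c\times\mathbb R^m)$.

**Theorem 4.** *Let $r=0$ and fix $x(0)$ and $w_0$. A solution with finite regret exists if and only if $\Omega z$ is bounded along some admissible solution for $w_0$. In that case, the control of Theorem 1 for the cost signal $\Omega z$ has finite regret, with a bound independent of the competitor.*

*Proof.* Suppose $\Omega z$ can be kept bounded. By (8), the optimal quasi-polynomial $\Omega z^*$ from Theorem 1 is then zero or has scale $(0,0)$. In both cases $J_T(\Omega z)\ge J_T(\Omega z^*)-c$ for all competitors and all $T$, in the second case by Theorem 3. The exponentially decaying closed-loop transient changes $J_T(\Omega z^*)$ by a bounded amount. Finally, $(I-\Omega)z$ is the same for all solutions starting at $x(0)$. This proves sufficiency and the uniform bound.

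Conversely, let $\xi^\circ$ have finite regret. For $\mu\in L^2(0,\infty)$, let $z_\mu=G(x,\mu-Kx)$, where $\dot x=(A-BK)x+B\mu$ starts from zero. The map $\mu\mapsto z_\mu$ is bounded on $L^2$. Comparing $z^\circ$ with $z^\circ\pm z_\mu$ shows that $\int_0^Tz_\mu^{\mathsf T}z^\circ dt$ is bounded in $T$ for each $\mu$. By the uniform boundedness principle, its modulus is at most $c\|\mu\|_{L^2}$. Delaying $\mu$ by $\tau$ gives

$$\Big|\int_0^Tz_\mu(t)^{\mathsf T}z^\circ(t+\tau)\,dt\Big|\le c\|\mu\|_{L^2}\qquad(T,\tau\ge0).$$

Integration by parts now shows that $\int\chi(t)z_\mu(t)^{\mathsf T}z^\circ(t+\tau)\,dt$ is bounded in $\tau$ for every $\chi\in C_c^\infty(0,\infty)$.

Smooth inputs reach every point of $\mathcal X_c$ at time one, with any prescribed value $\mu(1)$. Hence there are smooth $\mu_j\in L^2$ such that the vectors $z_{\mu_j}(t)$ form a basis of $\mathcal Z$ for all $t$ in an open interval $\mathcal J\ni1$. For $\chi\in C_c^\infty(\mathcal J)$ and $b\in\mathcal Z$, we can write $\chi b=\sum_j\chi_jz_{\mu_j}$ with $\chi_j\in C_c^\infty(\mathcal J)$. Thus $\int\chi(t)\,\Omega z^\circ(t+\tau)\,dt$ is bounded in $\tau$.

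We may choose $\chi$ with $\int\chi(t)e^{St}dt=I$. Indeed, a linear functional that annihilates all such integrals annihilates $e^{St}$ on $\mathcal J$, and hence at $t=0$ by analyticity. For this $\chi$, the function $\tau\mapsto\int\chi(t)\xi^\circ(t+\tau)\,dt$ is an admissible solution for $w_0$ with bounded $\Omega z$. ∎

**Remark 2.** In the example of [3, Sec. IV-D], $\dot x=x-u$ and $z=(x-t^2/2,\,u)$. Here $\Omega=I$. A bounded $z$ would give both $x\sim t^2/2$ and $\dot x\sim t^2/2$, which is impossible. So no control, stationary or not, is overtaking optimal. Theorem 4 shows that this happens whenever $\Omega z$ cannot be kept bounded, which is why a relative criterion is needed.

## IV. Discussion

### A. If Condition (N) or (O) Does Not Hold

Take $\dot x=-x+u$, $y=u-x-w$ and $S=0$, so that (N) fails. Every stationary solution has $y=-w$. The gains $\Pi=t$ and $\Gamma=t+1$ give $y=0$, with energy of order $T^3$. Hence $o(T^3)$ cannot be relaxed to $O(T^3)$ in Theorem 2c). If such growth is unacceptable, one adds a constraint $P_{(0,\ell)}(\xi)=0$, and Theorem 1 gives the best control within that limit.

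Next take $\dot x_1=-x_1+u_1+u_2$, $\dot x_2=u_2$, $y=x_1-w$, $S=0$ and $R=I$. Here (N) holds and (O) fails. The equations $(\mathcal{RE})$ force $u=(w,0)$. The input $u=(w/2,w/2)$ tracks with half the power while $x_2$ drifts. Thus (O) cannot be omitted from Theorem 2b).

### B. If the Equations of [3] Are Used for Unbounded Signals

Bernhard and Adamy expected their candidates to remain useful when the spectrum of $S$ is imaginary. This is true in the sense of Definition 2.

Let $Q=I$, and let (14a–c) hold with $-S$ in place of $S^\sharp$. The terms of $\phi=\Lambda w$ and $y=\Sigma w$ satisfy

$$M(-\lambda-\partial)^{\mathsf T}\phi_\lambda=\begin{bmatrix}C&D\end{bmatrix}^{\mathsf T}y_\lambda .$$

For imaginary $\lambda$, the matrix $M(-\lambda)^{\mathsf T}=M(\lambda)^{\mathsf H}$ is injective, so $\deg\phi_\lambda\le\deg y_\lambda$. Comparing leading coefficients shows that the leading coefficient of $y_\lambda$ is orthogonal to $Y_\lambda$. Under (N), optimality for OORP 2 follows from (16) and Lemma 1.

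For exponential growth, the change to $S^\sharp$ is essential. Consider

$$\dot x=-x+u,\qquad y=(x-w,\ u),\qquad S=\alpha>0,\qquad Q=I. \tag{19}$$

A stationary solution has $\Gamma=(1+\alpha)\Pi$ and $P_{(\alpha,0)}(y)=\big((\Pi-1)^2+\Gamma^2\big)w_0^2$. The equations $(\mathcal{RE}^\sharp)$ give $\Pi=1/(1+(1+\alpha)^2)$, whereas those of [3] give $(2-\alpha^2)\Pi=1$. The latter solution costs five times the optimum at $\alpha=1$. The ratio is unbounded as $\alpha\to\sqrt2$, where those equations have no solution.

### C. Unweighted Energies

Let $z^*\neq0$ be an optimal quasi-polynomial cost signal of scale $(\alpha,k)$, and let $z$ belong to a feasible solution. If $\alpha=0$, Definition 2 gives $\liminf J_T(z)/J_T(z^*)\ge1$. If $\alpha>0$, we still have

$$\limsup_{T\to\infty}J_T(z)/J_T(z^*)\ge1 .$$

Otherwise $J_T(z)\le\vartheta J_T(z^*)$ for large $T$ and some $\vartheta<1$. The identity

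$$\|z\|_T^2=e^{-2\alpha T}J_T(z)+2\alpha\int_0^Te^{-2\alpha t}J_t(z)\,dt$$

would then give $\|z\|_T^2\le\vartheta\|z^*\|_T^2+c$, contradicting optimality. Thus no feasible control saves a fixed fraction of the ordinary energy at all large horizons. For $\alpha>0$, we make no such claim about savings along a sequence of horizons.

## V. Conclusion

For stabilizable plants and exosystems with spectrum in the closed right half-plane, polynomial feedforward gains attain the least growth rate and the least power at that rate among all feasible controls. Under (N) and (O), constant gains from $(\mathcal{RE}^\sharp)$ minimize the error and the input that produces it. These equations differ from those of [3] in that $S^\sharp$ drives the costates.

The results assume an exact model and full information. For growing signals they concern the leading order of the cost. In unconstrained problems, Theorem 4 identifies exactly when a bounded loss can be achieved as well.

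## Appendix A

The first lemma is an instance of the standard duality between polynomial modules and solution spaces of linear differential equations [13]. We include a direct proof.

**Lemma A.1.** *If $a\perp L_k(\lambda)$, there are polynomial rows $g,b,b_i$ such that*

$$s^k\big(a^{\mathsf H}+s\,g(s)\big)G=b(s)M(\lambda+s)+\sum_{i\in I(\lambda)}s^{\ell_i(\lambda)}b_i(s)G_i. \tag{A.1}$$

*Proof.* Let $N(s)$ have the block rows $M(\lambda+s)$, $s^{\ell_i(\lambda)}G_i$ for $i\in I(\lambda)$, and $s^{k+1}G$. Put $\rho(s)=s^ka^{\mathsf H}G$. By (9), every polynomial solution of $N(\partial)\eta=0$ satisfies $\rho(\partial)\eta=0$.

Take a Smith form $V_1NV_2=\Delta$. Let $\delta_j$ be the diagonal entry in column $j$, with $\delta_j=0$ for a zero column, and write $\rho V_2=(\rho_j)_j$. Inserting $\eta=V_2(\partial)\mathbf e_jf$ shows that $\delta_j(\partial)f=0$ implies $\rho_j(\partial)f=0$ for every scalar polynomial $f$.

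If $\delta_j=0$, it follows that $\rho_j=0$. Otherwise write $\delta_j=s^{h_j}\kappa_j$ with $\kappa_j(0)\ne0$. If $h_j\ge1$, the choice $f=t^{h_j-1}$ shows that $s^{h_j}$ divides $\rho_j$.

With $\kappa=\prod_j\kappa_j/\kappa_j(0)$, each $\kappa\rho_j$ is therefore a multiple of $\delta_j$. Hence $\kappa\rho$ is a polynomial row times $N$. Since $\kappa(0)=1$, collecting the multiples of $s^{k+1}G$ on the left gives (A.1). ∎

The next lemma transfers this identity to arbitrary variations.

**Lemma A.2.** *Let $\delta\xi$ be the difference of two feasible solutions for the same $w_0$. Let $a\perp L_k(\lambda)$ and $\chi\in C_c^\infty(0,1)$. Put $\zeta_T(\tau)=T^{-k}e^{-\lambda T\tau}G\,\delta\xi(T\tau)$. Then, as $T\to\infty$,*

$$\Big|\int_0^1\chi\,a^{\mathsf H}\zeta_T\,d\tau\Big|\le\frac cT\|\zeta_T\|_{L^2(\operatorname{supp}\chi)}+o(1). \tag{A.2}$$

*Proof.* The function $\eta=e^{-\lambda t}\delta\xi$ satisfies $M(\lambda+\partial)\eta=0$. For $i\in I(\lambda)$, we have

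$$\|G_i\eta\|_{L^2(0,T)}=o\big(T^{\ell_i(\lambda)+1/2}\big).$$

If $\beta_i=\operatorname{Re}\lambda$, this follows from (7). If $\beta_i<\operatorname{Re}\lambda$, then $\int_0^Te^{-2\beta_it}|G_i\delta\xi|^2dt$ grows at most polynomially, so $G_i\eta\in L^2(0,\infty)$.

Let $f_i$ be the $k$-fold integral of $G_i\eta$ from zero. Each integration has norm at most $T$ on $L^2(0,T)$, so $\|f_i\|_{L^2(0,T)}=o(T^{k+\ell_i(\lambda)+1/2})$. By (A.1), the distribution

$$\pi=\big(a^{\mathsf H}+\partial g(\partial)\big)G\eta-\sum_{i\in I(\lambda)}\partial^{\ell_i(\lambda)}b_i(\partial)f_i$$

satisfies $\partial^k\pi=0$ on $(0,\infty)$. It is thus a polynomial of degree less than $k$, independent of $T$.

Test this identity with $T^{-k-1}\chi(t/T)$ and move all derivatives onto the test function.

- The term $a^{\mathsf H}G\eta$ gives the integral in (A.2).
- Each term containing $g$ carries at least one derivative, and contributes at most $cT^{-1}\|\zeta_T\|_{L^2(\operatorname{supp}\chi)}$.
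- Each term containing $f_i$ contributes at most $cT^{-k-\ell_i(\lambda)-1/2}\|f_i\|_{L^2(0,T)}=o(1)$.
- The polynomial $\pi$ contributes $O(1/T)$.

Adding these bounds proves (A.2). ∎

**Lemma A.3.** *Let $N(s)$ consist of $M(\lambda+s)$ and further constant rows. If $N(\partial)\eta=f$ has a polynomial solution, then it has one of degree at most $\deg f+n$.*

*Proof.* Every minor of $N$ has degree at most $n$. The same therefore holds for every nonzero entry $\delta_j$ of a Smith form $V_1NV_2=\Delta$. The system $\Delta(\partial)\tilde\eta=V_1(\partial)f$ is solvable by hypothesis. Each of its equations with $\delta_j\ne0$ has a solution of degree at most $\deg f+n$, because $\delta_j$ vanishes at zero to order at most $n$. Set the remaining components of $\tilde\eta$ to zero and take $\eta=V_2(\partial)\tilde\eta$. Differential operators with constant coefficients do not raise degrees. ∎

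## Appendix B

*Proof of Lemma 1.* Assume (10) and fix a feasible solution. On $(0,1)$ define

$$Z_T(\tau)=T^{-k}e^{-\alpha T\tau}z^*(T\tau),\qquad X_T(\tau)=T^{-k}e^{-\alpha T\tau}(z-z^*)(T\tau).$$

Unmarked norms and inner products are those of $L^2(0,1)$. We have $P_{\sigma^*,T}(z)=(2k+1)\|Z_T+X_T\|^2$. The functions $Z_T$, $T\ge1$, are uniformly bounded, and

$$\Big\|Z_T-\tau^k\sum_\lambda a_\lambda e^{(\lambda-\alpha)T\tau}\Big\|\to0 .$$

For real $\chi\in C_c^\infty(0,1)$, apply Lemma A.2 to each $a_\lambda$ with the test function $\tau^k\chi$. This gives

$$|\langle\chi Z_T,X_T\rangle|\le o(1)\,\big(1+\|X_T\|_{L^2(\operatorname{supp}\chi)}\big). \tag{B.1}$$

*The scale $\sigma^*$.* We have $|\langle(1-\chi)Z_T,X_T\rangle|\le c\|1-\chi\|\,\|X_T\|$ with $c$ independent of $\chi$. As $\|1-\chi\|$ can be made arbitrarily small, (B.1) yields $|\langle Z_T,X_T\rangle|\le o(1)(1+\|X_T\|)$. Hence

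$$\|Z_T+X_T\|^2=\|Z_T\|^2+(1+o(1))\|X_T\|^2+o(1).$$

This proves (11) for lower and upper limits, including infinite ones.

*Scales above $\sigma^*$.* Here $P_\sigma(z^*)=0$, so there is nothing to prove.

*Scales below $\sigma^*$.* We claim that $\liminf\|Z_T+X_T\|_{L^2(1/2,1)}>0$. Otherwise $Z_T+X_T\to0$ in $L^2(1/2,1)$ along a sequence of horizons. Choose a nonzero $\chi\ge0$ supported in $(1/2,1)$. Then (B.1) gives $\langle\chi Z_T,Z_T\rangle\to0$ along that sequence. But this quantity converges to $\sum_\lambda|a_\lambda|^2\int\chi\tau^{2k}d\tau>0$, which proves the claim.

Thus $\int_{T/2}^Te^{-2\alpha t}|z|^2dt\ge cT^{2k+1}$ for some $c>0$ and all large $T$. For $\sigma=(\alpha',k')<\sigma^*$, it follows that

$$P_{\sigma,T}(z)\ge c\,e^{(\alpha-\alpha')T}\,T^{2(k-k')}\to\infty .$$

So $\xi^*$ is optimal.

*Necessity.* If (10) fails, choose $\eta\in\mathcal V_\lambda$ with $\deg G\eta\le k$ such that $b=[t^k]G\eta$ satisfies $\operatorname{Re}(a_\lambda^{\mathsf H}b)<0$. The solution $\xi^*+\varepsilon\operatorname{Re}(e^{\lambda t}\eta)$ is feasible. By (8), its power at $\sigma^*$ is

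$$P_{\sigma^*}(z^*)+2\varepsilon\operatorname{Re}(a_\lambda^{\mathsf H}b)+O(\varepsilon^2),$$

which is less than $P_{\sigma^*}(z^*)$ for small $\varepsilon>0$. ∎

*Proof of Lemma 2.* The equations are linear with real data, so the real part of a complex solution is a solution. On $W_\lambda$, the matrix $S^\sharp$ acts as $\bar\lambda$. Restricted to $W_\lambda$, equations (14c) and (14d) therefore read

$$M(\lambda)^{\mathsf H}\Lambda=\begin{bmatrix}C&D\end{bmatrix}^{\mathsf T}Q\Sigma,\qquad 
\mathcal R(\lambda)^{\mathsf H}\begin{bmatrix}\Phi\\ \Psi\end{bmatrix}=\begin{bmatrix}0\\ R\Gamma\end{bmatrix}.$$

They are solvable exactly when their right-hand sides are orthogonal to $\ker M(\lambda)$ and $\ker\mathcal R(\lambda)$, respectively. This is (15).

For existence, choose a Jordan basis of $S$ and treat each chain $S\hat w_j=\lambda\hat w_j+\hat w_{j-1}$, $\hat w_0=0$, in increasing order. With $\xi_j=(\Pi\hat w_j,\Gamma\hat w_j)$, equation (14a) becomes

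$$M(\lambda)\xi_j=E\hat w_j-\Pi\hat w_{j-1}.$$

It has a solution because $M(\lambda)$ is onto. Add an element of $\ker M(\lambda)$ so that $Q\Sigma\hat w_j\perp Y_\lambda$. Then add an element of $\ker\mathcal R(\lambda)$ so that $R\Gamma\hat w_j\perp U_\lambda$. The second correction leaves $\Sigma\hat w_j$ unchanged, so (15) holds.

Both corrections are weighted orthogonal projections. Given the preceding column, they determine $\Sigma\hat w_j$ and $\Gamma\hat w_j$ uniquely. They determine $\Pi\hat w_j$ up to a vector $x$ with $Ax=\lambda x$ and $Cx=0$. Hence (O) implies uniqueness.

If such an $x\ne0$ exists, take $h\ne0$ with $h^{\mathsf T}S=\lambda h^{\mathsf T}$. Adding the real or the imaginary part of $xh^{\mathsf T}$ to $\Pi$ preserves $(\mathcal{RE}^\sharp)$, and at least one of these parts is nonzero. ∎
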